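# Learning Unions of Rectangles: The Logarithm Is Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $m$ labeled points in the plane are consistent with a union of $s$ isothetic rectangles. The greedy set cover method finds a consistent union of $O(s\log m)$ rectangles, and the same bound can be reached in $\mathcal{NC}$. We show that this bound is optimal up to a constant factor, even for randomized sequential algorithms, unless $\mathcal{NP}$ has randomized algorithms running in time $n^{O((\log\log n)^2)}$. This determines the approximation threshold of planar rectangle covering to be $\Theta(\log m)$. The same threshold holds for polygons with fixed side orientations and for halfspaces in $\Re^4$. The main tool is a random walk that shrinks a list of candidate answers at a geometric rate, even when the list holds a constant fraction of all possible answers.

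## 1. Introduction

A basic way to learn from examples is to find a short hypothesis that agrees with them. When the target concept is a union of simple objects, this is a covering problem: the positive sample points must be covered by a few objects that avoid the negative ones.

Take, for example, a union of $s$ isothetic (axis-parallel) rectangles in the plane. Blumer, Ehrenfeucht, Haussler, and Warmuth [1989] learn this class with the greedy method of [Johnson 1974] and [Chvátal 1979], which uses $O(s\log m)$ rectangles on $m$ sample points. Vitter and Lin [1992] gave a parallel algorithm, based on random sampling, that uses $O(s^2\log m)$ rectangles. Berger, Rompel, and Shor [1989] reached $O(s\log m)$ in $\mathcal{NC}$. Vitter and Lin close their paper by asking whether a randomized sequential algorithm can beat the greedy guarantee.

For arbitrary set systems the answer is no, under standard complexity assumptions [Feige 1998], [Dinur and Steurer 2014]. Geometry can change the answer. Brönnimann and Goodrich [1995] obtain covers of size $O(s)$ for disks and $O(s\log s)$ for any class of bounded VC dimension.

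For unions of rectangles, the published lower bounds we know of exclude only ratios close to 1 [Cardinal, Dallant, and Iacono 2021]; see also [Chan and Grant 2014]. Pach and Tardos [2013] give rectangles for which the linear programming relaxation has a logarithmic gap, but this limits only one type of algorithm. Constant ratios were recently ruled out for the related problem of covering points by lines [arXiv:2612.45013].

In this paper we show that planar rectangles already force the full logarithm. For this concept class, sequential computation and randomization together gain at most a constant factor over $\mathcal{NC}$.

The difficulty is that the Pach–Tardos rectangles contain each point only $O(\log m)$ times. To get a gap of $\Omega(\log m)$ from them, we must defeat covers that use a constant fraction of all the rectangles, while the intended cover meets a typical point only $O(1)$ times. The usual reductions to set cover put each point in far more sets than that. The reduction to hypergraph vertex cover of Dinur, Guruswami, Khot, and Regev [2005] has the right proportions, but only when the number of sets per point is a small power of $\log m$.

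Section 2 contains the definitions. In Section 3 we turn a graph into a random walk along which lists of constant density shrink geometrically, unless the graph is nearly 3-colorable. Section 4 contains the main result. There each step of the walk becomes a stage of rectangles. Later stages handle shorter lists, so the lengths of the stages form a convergent series. Section 5 treats other concept classes, and Section 6 lists what remains open.

## 2. The Learning Model

All rectangles are closed and isothetic. A *sample* $S$ is a finite set of points, each labeled positive or negative. A hypothesis is *consistent* with $S$ if it contains all the positive points and none of the negative ones. We write $opt(S)$ for the fewest rectangles in a consistent union.

We use Valiant's model of learning. Given a bound $s$ on the size of the target and random examples from an arbitrary distribution, the learner must return a hypothesis of error at most $\epsilon$ with probability at least $3/4$.

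Our reduction uses one outside result, a form of the PCP theorem. Call a graph *$\delta$-far* if every assignment of three colors to its vertices leaves at least a $\delta$ fraction of the edges monochromatic.

**Theorem 2.1** [Petrank 1994]. *There are a constant $\delta>0$ and a polynomial-time map from boolean formulas to graphs that takes satisfiable formulas to 3-colorable graphs and unsatisfiable formulas to $\delta$-far graphs.*

It is convenient to describe rectangles by strings.

**Definition 2.1.** A *prefix system* of length $T$ consists of a set of *positive points* and a set of *legal pairs*. A point is a pair $(x,y)$ of $T$-bit strings, and a legal pair is a pair $(p,r)$ of strings of at most $T$ bits. The pair $(p,r)$ *covers* $(x,y)$ if $p$ is a prefix of $x$ and $r$ is a prefix of $y$. Every positive point must be covered by some legal pair.

**Lemma 2.1.** *From a prefix system of length $T$ we can construct, in time $2^{O(T)}$, a sample $S$ on the grid $\{0,\ldots,3^T-1\}^2$ such that $opt(S)$ is the least number of legal pairs covering all the positive points.*

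*Proof.* Replace each bit 1 by the digit 2 and read the strings in base 3. A legal pair becomes the rectangle spanned by the grid points whose coordinates start with its two strings. Keep the positive points, and label as negative every grid point that lies in no legal rectangle. A cover by legal pairs then gives a consistent union.

Conversely, let a rectangle $R$ contain some positive points and no negative ones. Let $p$ be the longest common prefix of the first coordinates of its positive points. If these coordinates are all equal, put $x^*=p$. Otherwise both $p0$ and $p2$ occur as prefixes, and we put $x^*=p10\ldots0$. Define $r$ and $y^*$ in the same way from the second coordinates.

The grid point $(x^*,y^*)$ lies in $R$, so it lies in some legal rectangle $(p',r')$. Since $p'$ and $r'$ do not contain the digit 1, they are prefixes of $p$ and $r$. Thus this one legal pair covers every positive point of $R$. ∎

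## 3. A Random Walk That Shrinks Lists

Fix a graph $G$ without isolated vertices. Let $H$ be its set of *half-edges*, that is, pairs of a vertex and an incident edge, and let $N=|H|$. Colors are elements of $\mathbb F_3$, and a half-edge inherits the color of its vertex.

**Definition 3.1.** A *move* from $z\in H$ produces $z'\in H$ and a set $D\subseteq\mathbb F_3$. It is of one of three types, each with probability $1/3$:

1. *Stay.* Here $z'=z$ and $D=\{0\}$.
2. *Cross.* Follow a uniformly random edge out of the vertex of $z$, and let $z'$ be a uniformly random half-edge at the vertex reached. Here $D=\{1,2\}$.
3. *Jump.* Here $z'$ is uniform in $H$ and $D=\mathbb F_3$.

Each type preserves the uniform distribution on $H$. Any proper coloring $\chi$ satisfies $\chi(z')-\chi(z)\in D$.

For a nonnegative function $f(z,c)$, where $z$ is uniformly distributed and $c$ ranges over a finite set, we use the dual norms
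$$\|f\|=\Big(E_z\sum_c f(z,c)^{6/5}\Big)^{5/6},\qquad \|f\|_*=\Big(E_z\sum_c f(z,c)^{6}\Big)^{1/6}.$$
For nonnegative $f,g$ on $H\times\mathbb F_3$ and a move from a uniform $z$, let
$$W(f,g)=E\sum_{c\in\mathbb F_3}\sum_{d\in D}f(z,c)\,g(z',c+d).$$
The average size of $D$ is 2, so Hölder's inequality gives $W(f,g)\le2\|f\|\,\|g\|_*$.

The use of norms of nonnegative functions to measure soundness follows [Dinur and Steurer 2014]. The jump plays the role of the added expander in [Dinur 2007].

**Lemma 3.1.** *Let $G$ be $\delta$-far. If $f(z,\cdot)$ and $g(z,\cdot)$ each have at most one nonzero entry for every $z$, then $W(f,g)\le(1-\delta/54)\|f\|\,\|g\|_*$.*

*Proof.* Let the entry of $f$ be $F(z)$, at color $c(z)$, and let the entry of $g$ be $F'(z)$, at color $c'(z)$. Call a move *good* if $c'(z')-c(z)\in D$.

Give each vertex the color $c(z)$ of an independent random half-edge $z$ at that vertex. Since $G$ is $\delta$-far, this shows that a cross move has $c(z)=c(z')$ with probability at least $\delta$. In that event either $c'(z')=c(z)$, so that the cross move is bad, or $c'(z')\ne c(z')$, so that the stay move at $z'$ is bad. Hence $\pi(z')=\Pr\{\text{good}\mid z'\}$ has mean at most $1-\delta/3$.

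Put $\bar F(z')=E[F(z)\mathbf 1_{\text{good}}\mid z']$, so that $W(f,g)=E[\bar FF']$. By Hölder's inequality,
$$\bar F(z')^{6/5}\le\pi(z')^{1/5}\,E[F(z)^{6/5}\mid z'].$$
From any $z$ we jump with probability $1/3$. By concavity,
$$E[\pi(z')^{1/5}\mid z]\le\tfrac23+\tfrac13(1-\delta/3)^{1/5}\le1-\delta/45.$$
Thus $\|\bar F\|\le(1-\delta/45)^{5/6}\|f\|\le(1-\delta/54)\|f\|$. One more use of Hölder's inequality finishes the proof. ∎

We now weaken the hypothesis of one entry to a constant fraction of the entries. Let $\eta>0$ be a constant with $4(2\eta)^{1/6}\le\delta/108$, and put $\gamma=\delta/108$.

Given a dimension $h^*$, choose $v_1,\ldots,v_k\in\mathbb F_3^{h^*}$ such that
$$\frac1k\sum_{i}\cos\big(2\pi\langle\xi,v_i\rangle/3\big)\le\eta\qquad\text{for all }\xi\ne0.\tag{1}$$
This is a small-bias set in the sense of [Naor and Naor 1993]. By Hoeffding's inequality, $k=O(h^*)$ random vectors suffice, and exhaustive search finds such a set in time $2^{O((h^*)^2)}$.

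Property (1) is preserved when the vectors are truncated to their first $h'$ coordinates. We call the elements of $\Gamma=\mathbb F_3^{h'}$ *cells*. When we work in $\Gamma$, longer vectors are understood to be truncated.

**Definition 3.2.** Let $\mathcal U=H^k$. A *step* from a tuple $U\in\mathcal U$ picks a uniformly random index $i$ and applies a move to the $i$th entry of $U$. It produces a tuple $U'$ and the set $\Delta=\{dv_i:d\in D\}$.

A proper coloring $\chi$ gives the tuple $U=(z_1,\ldots,z_k)$ the *signature* $\beta(U)=\sum_i\chi(z_i)v_i$. Every step satisfies
$$\beta(U')-\beta(U)\in\Delta.\tag{2}$$

For nonnegative $f$ on $\mathcal U\times\Gamma$ and a step from a uniform $U$, define
$$(Af)(U',b)=E\Big[\sum_{d\in D}f(U,b-dv_i)\Bigm|U'\Big].$$
As before, $\|Af\|\le2\|f\|$. A function or a subset of $\mathcal U\times\Gamma$ is *sparse* if, for every $U$, it is supported on at most $\eta|\Gamma|$ cells.

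**Theorem 3.1.** *Let $G$ be $\delta$-far. If the function $f\ge0$ and the set $B$ are sparse, then $\|\mathbf 1_B\,Af\|\le(1-\gamma)\|f\|$.*

*Proof.* By duality it suffices to show that $\langle Af,g\rangle\le(1-\gamma)\|f\|\,\|g\|_*$ for every sparse $g\ge0$.

A *fiber* $\sigma$ consists of an index $i$, the entries of $U$ other than the $i$th, and a cell $b$. Put $f_\sigma(z,c)=f(U,b+cv_i)$, where $z$ is the $i$th entry of $U$, and define $g_\sigma$ likewise. Write $\int$ for one third of the sum over $b$, averaged over the rest of the fiber. Then
$$\int\|f_\sigma\|^{6/5}=\|f\|^{6/5},\qquad\int\|g_\sigma\|_*^6=\|g\|_*^6,\qquad\int W(f_\sigma,g_\sigma)=\langle Af,g\rangle.$$

Split $f_\sigma=f'_\sigma+f''_\sigma$, where $f'_\sigma$ keeps one largest entry for each $z$. Each of the other two entries is at most the geometric mean of itself and the largest. With $\phi_U=f(U,\cdot)^{3/5}$, this gives
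$$\int\|f''_\sigma\|^{6/5}\le E_UE_i\sum_b\phi_U(b)\,\phi_U(b+v_i).$$
By Fourier expansion, (1), sparsity, and the Cauchy–Schwarz inequality,
$$E_i\sum_b\phi_U(b)\phi_U(b+v_i)\le\frac{\big(\sum_b\phi_U(b)\big)^2}{|\Gamma|}+\eta\sum_b\phi_U(b)^2\le2\eta\sum_b\phi_U(b)^2.$$
Therefore $\int\|f''_\sigma\|^{6/5}\le2\eta\|f\|^{6/5}$. The same argument with $\phi_U=g(U,\cdot)^3$ gives $\int\|g''_\sigma\|_*^6\le2\eta\|g\|_*^6$.

By Lemma 3.1,
$$W(f_\sigma,g_\sigma)\le(1-\delta/54)\|f_\sigma\|\,\|g_\sigma\|_*+2\|f''_\sigma\|\,\|g_\sigma\|_*+2\|f_\sigma\|\,\|g''_\sigma\|_*.$$
Integrating and using Hölder's inequality, we get
$$\langle Af,g\rangle\le\big(1-\delta/54+4(2\eta)^{1/6}\big)\|f\|\,\|g\|_*\le(1-\gamma)\|f\|\,\|g\|_*.\quad∎$$

## 4. Optimality of Greedy Learning Algorithms

Our main result is the following.

**Theorem 4.1.** *There are a constant $c>0$ and a deterministic algorithm that maps a formula of length $n$, in time $n^{O((\log\log n)^2)}$, to a planar sample $S$ of $m$ points and an integer $s$ such that*

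1. *if the formula is satisfiable, then $opt(S)\le s$;*
2. *if it is unsatisfiable, then $opt(S)>c\,s\log m$.*

**Corollary 4.1.** *Unless $\mathcal{NP}\subseteq\mathrm{RTIME}\big(n^{O((\log\log n)^2)}\big)$, no randomized polynomial-time algorithm finds a consistent union of at most $c\cdot opt(S)\log m$ rectangles. Under the same assumption, no algorithm learns $s$-fold unions of rectangles in time polynomial in $s$ and $1/\epsilon$ using unions of at most $\frac c2\,s\log\frac1\epsilon$ rectangles.*

*Proof.* The first claim is immediate, since consistency can be checked. For the second we use the device of [Pitt and Valiant 1988] and run the learner on the uniform distribution over $S$ with $\epsilon=1/(m+1)$. A hypothesis with error at most $\epsilon$ is consistent with $S$. ∎

We now build a prefix system from the graph $G$ of Theorem 2.1.

**Parameters.** Choose a constant $\tau>0$ and an integer constant $C$ with
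$$(4\tau)^{5/6}\le\gamma/16,\qquad 8(1-\gamma/2)^{C-1}\le3^{-5}.$$
Let $\Lambda\ge4/\tau$ be a constant power of 3, to be fixed at the end. Let $h$ be the least positive multiple of 3 such that $K=3^h\ge h^2\log N$. Then $K=O(\log N(\log\log N)^2)$. We may assume that $N$ is large.

There are *stages* $j=0,\ldots,J$, where $J=Ch/3$. For each stage put
$$\rho_j=3^{\lfloor j/C\rfloor},\qquad\Gamma_j=\mathbb F_3^{\,h+\lfloor j/C\rfloor},\qquad t_j=\frac{\Lambda K}{\rho_j^{3}},\qquad w_j=3\rho_j^4,\qquad Q_j=w_j^{\,7\Lambda\rho_j^2}.$$
Thus $|\Gamma_j|=K\rho_j$ and $\rho_J=K^{1/3}$, and $\sum_j\rho_j^{-1/2}\le2.5C$. We use the walk of Section 3 with $h^*=4h/3$.

**Slots and labels.** Stage $j$ has $t_j$ *slots*. Embed $\Gamma_j$ in the field $F_j$ with $t_jw_j=3\Lambda K\rho_j$ elements. Write the additive group of $F_j$ as the product of a group of order $t_j$, which indexes the slots, and the field $\mathbb F_{w_j}$, whose elements are *labels*.

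A *seed* is a nonzero $a\in F_j$. It gives each cell $b$ the slot and label of $ab$. Distinct cells never get both the same slot and the same label. For a random seed, they get the same slot with probability at most $1/t_j$.

A *vector* of stage $j$ has $7\Lambda\rho_j^2$ coordinates in $\mathbb F_{w_j}$, indexed from 0, so there are $Q_j$ vectors. Two vectors determine the label
$$\lambda(X,Y)=X_0+\sum_{l\ge1}X_lY_l.$$

**Points.** The strings $x$ and $y$ are sequences of symbols, each written with a fixed number of bits.

- The string $x$ lists $x_j^0,x_j^1,\ldots,x_j^{t_j}$ for $j=0,1,\ldots,J$.
- The string $y$ lists $y_j^0,y_j^{t_j},\ldots,y_j^1$ for $j=J,J-1,\ldots,0$.

For $i\ge1$, each of $x_j^i$ and $y_j^i$ consists of a vector and a bit. The *headers* $x_j^0$ and $y_j^0$ lie in a cyclic group of order $|\mathcal U|(|F_j|-1)d_j$, where the integer $d_j$ is chosen below. We identify their sum with a triple consisting of a tuple $U_j\in\mathcal U$, a seed, and one of $d_j$ *padding* values.

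**Legal pairs.** A *pair at slot $(j,i)$* consists of a prefix of $x$ ending with $x_j^i$ and a prefix of $y$ ending with $y_j^i$. It contains both headers of stage $j$, but only one header of every other stage.

The pair is legal if the bits of $x_j^i$ and $y_j^i$ agree and the seed gives some cell $b\in\Gamma_j$ the slot $i$ and the label determined by the two vectors. We then say that its *name* is $(j,U_j,b)$. Pairs of prefixes of complementary lengths whose last digits agree are the rectangles of [Pach and Tardos 2013].

Let $\Pi$ be the number of possible strings $x$, and put $c_j=(|F_j|-1)Q_j/w_j$. A direct count shows that each name of stage $j$ belongs to exactly $\Pi d_jc_j$ legal pairs. Hence each cell of $\Gamma_j$ has $Z_j=\Pi|\mathcal U|d_jc_j$ legal pairs.

Take $M=\lceil\max_jc_j\sqrt{\rho_j}\,\rceil$ and $d_j=\lceil M/(c_j\sqrt{\rho_j})\rceil$. With $Z=\Pi|\mathcal U|M$ we get
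$$Z/\sqrt{\rho_j}\le Z_j\le2Z/\sqrt{\rho_j}.\tag{3}$$

**Positive points.** Suppose that $U_0,\ldots,U_j$ are joined by steps with sets $\Delta_1,\ldots,\Delta_j$. A *thread* is a sequence of cells $b_l\in\Gamma_l$, for $0\le l\le j$, such that $b_l-b_{l-1}\in\Delta_l$ holds in $\Gamma_{l-1}$ for each $l\ge1$. A legal pair named $(l,U_l,b_l)$ *catches* this thread.

A point is positive if its tuples $U_0,\ldots,U_J$ can be joined by steps in such a way that every thread is caught by a legal pair covering the point. Threads always exist, so every positive point is covered.

The following theorem, whose proof comes after that of Theorem 4.1, gives the soundness of the construction.

**Theorem 4.2.** *Let $\kappa=\tau\eta/(40C)$. If $G$ is $\delta$-far, then no family of at most $\kappa KZ$ legal pairs covers all the positive points.*

*Proof of Theorem 4.1.* The slots contribute
$$\sum_jO(t_j\log Q_j)=\sum_jO\Big(\frac{K\log(3\rho_j)}{\rho_j}\Big)=O(K)$$
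bits to each string. Each of the $O(h)$ headers has $O(h\log N+K^{2/3}\log K)$ bits. Thus the prefix system has length $T=O(K)$.

We can test whether a point is positive by trying all $2^{O(h^2)}$ choices of steps and threads. By Lemma 2.1, the sample $S$ is constructed in time $2^{O(K)}=n^{O((\log\log n)^2)}$, and $\log m=O(K)$.

If $G$ has a proper coloring, take all the legal pairs with names of the form $(j,U,\beta(U))$. By (2), the signatures along any sequence of steps form a thread, so these pairs cover every positive point. By (3), their number is at most $s=5CZ$.

If $G$ is $\delta$-far, then Theorem 4.2 and Lemma 2.1 give $opt(S)>\kappa KZ=\Omega(s\log m)$. ∎

*Proof of Theorem 4.2.* Fix a family $\mathcal F$ of at most $\kappa KZ$ legal pairs. We look for an uncovered positive point by sweeping through the slots and choosing $x$ one symbol at a time. During the sweep we keep a list of the cells at which uncaught threads may end.

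For $i\ge1$, the symbol $y_j^i$ is *passed* once $x_j^i$ has been chosen. The header $y_j^0$ is passed when stage $j+1$ begins. The *view* consists of the symbols of $x$ chosen so far and the symbols of $y$ not yet passed. Passed symbols do not occur in the pairs at later slots, so we are free to revise them.

**Definition 4.1.** During stage $j$, a list $L\subseteq\Gamma_j$ is *attainable* for a view if the passed symbols can be given values for which

1. no pair at a slot already processed belongs to $\mathcal F$; and
2. the tuples of stages $0,\ldots,j$ can be joined by steps so that every thread ends in $L$ or is caught by the pair at a slot already processed.

Consider the view just before slot $(j,i)$. Call vectors $(X,Y)$ *blocked* if $\mathcal F$ contains one of the two pairs obtained by putting $X$ in $x_j^i$, putting $Y$ in $y_j^i$, and giving both symbols the same bit. This does not depend on the current bit of $y_j^i$.

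For a cell $b$ in this slot, call $Y$ *heavy* if $(X,Y)$ is blocked for more than a $\tau$ fraction of the $X$ such that $\lambda(X,Y)$ is the label of $b$. Given the current list $L$, let $\mathcal Y$ be the set of vectors $Y'$ that are not heavy and for which $L$ is attainable when $Y'$ replaces the vector of $y_j^i$ in the view.

The sweep is the following random experiment. It is used only in the analysis.

**Procedure** *Sweep.* Choose $y$ uniformly. For $j=0,\ldots,J$, do the following:

1. If $j=0$, choose $U_0$ uniformly and put $R_0=\Gamma_0$. Otherwise take a random step from $U_{j-1}$, giving $U_j$ and $\Delta_j$, and let $R_j$ be the set of cells of $\Gamma_j$ whose truncations lie in $L_{j-1}+\Delta_j$.
2. Choose the seed and the padding uniformly. Set $x_j^0$ so that the headers encode these and $U_j$. Put $L=R_j$.
3. For $i=1,\ldots,t_j$, let $Y$ be the vector of $y_j^i$ and choose the vector $X$ of $x_j^i$ uniformly.
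   - If $(X,Y)$ is blocked, give $x_j^i$ the bit opposite to that of $y_j^i$.
   - Otherwise give it the same bit. If, in addition, the slot holds exactly one cell $b$ of $R_j$, look for $Y'\in\mathcal Y$ such that $\lambda(X,Y')$ is the label of $b$ and $(X,Y')$ is not blocked. If there is one, delete $b$ from $L$.
4. Let $B_j$ be the set of all cells $b\in\Gamma_j$ such that, at the slot of $b$, either $(X,Y)$ was blocked or $Y$ was heavy for $b$. If $|R_j|>\tau t_j$ or $|B_j|>\eta|\Gamma_j|$, declare the run *spoiled* and put $L_j=\emptyset$. Otherwise put $L_j=L$.

We analyze the sweep in five lemmas.

**Lemma 4.1.** *Until the run is spoiled, the current list is attainable for the current view. In particular, an unspoiled run with $L_J=\emptyset$ yields a positive point not covered by $\mathcal F$.*

*Proof.* The list $R_0$ is attainable. If $L_{j-1}$ is attainable at the end of stage $j-1$, then $R_j$ is attainable after item 2, by the definition of a thread.

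Now consider a slot. If nothing is deleted, give the passed symbol its actual value. The resulting pair is either unblocked or has unequal bits, so it is not in $\mathcal F$.

If $b$ is deleted, give the passed symbol the vector $Y'$, and give the earlier passed symbols the values that witness $Y'\in\mathcal Y$. The resulting pair is legal, is not in $\mathcal F$, and catches every thread ending at $b$. ∎

Let $V_j$ consist of the symbols of $x$ from stages before $j$ and the symbols of $y$ from stages $j$ and later. Let $\varphi_j$ consist of the seed, the padding, and the vectors $X$ chosen in stage $j$. Put $\Omega_j=(V_j,U_j,\varphi_j)$.

The views and the set $B_j$ do not depend on the lists. They are functions of $\Omega_j$.

**Lemma 4.2.** *The triple $\Omega_j$ is uniformly distributed. For fixed $U_j$, the pair $(V_j,\varphi_j)$ corresponds bijectively to $(V_{j+1},\psi_j)$, where $\psi_j$ consists of the seed, the padding, and the vectors $Y$ of stage $j$. Moreover,*
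$$\sum_j\Pr\{|B_j|>\eta|\Gamma_j|\}\le1/4.$$

*Proof.* Fix $X$, $Y$, and the other symbols in the view at a slot. The bit of $x_j^i$ is then a bijective function of the bit of $y_j^i$. Hence each slot takes a uniform view to a uniform view, and the stage can be run backward from $(V_{j+1},U_j,\psi_j)$. Steps preserve the uniform distribution on $\mathcal U$, so the first two claims follow by induction.

Let $\mu(b)$ be the fraction of the $Z_j$ legal pairs of the cell $b$ that lie in $\mathcal F$. Since the view is uniform, Markov's inequality shows that $Y$ is heavy for $b$ with probability at most $2\mu(b)/\tau$.

Next condition on the seed. A slot is blocked with probability at most $2/w_j$ times the sum of the corresponding conditional fractions over its cells, and it has at most $w_j$ cells. Averaging over the seed and using (3), we get
$$E|B_j|\le\Big(\frac2\tau+2\Big)\sum_b\mu(b)\le\frac{4|\mathcal F|}{\tau Z_j}\le\frac{4\kappa K\sqrt{\rho_j}}{\tau}.$$
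The sum in the lemma is therefore at most $(4\kappa/\tau\eta)\sum_j\rho_j^{-1/2}\le1/4$. ∎

Suppose that $|R_j|\le\tau t_j$. We divide the cells of $R_j-B_j$ that are not deleted into two sets. The set $S_j$ contains those that share their slot with no other cell of $R_j$ and have $|\mathcal Y|<\Lambda w_j^2$. The set $T_j$ contains the rest. If $|R_j|>\tau t_j$, we take both sets to be empty.

**Lemma 4.3.** *Conditional on everything up to item 1 of stage $j$, each cell of $R_j$ lies in $T_j$ with probability at most $4\tau$.*

*Proof.* A cell $b$ shares its slot with another cell of $R_j$ with probability at most $|R_j|/t_j\le\tau$. Suppose that it does not, and that $|\mathcal Y|\ge\Lambda w_j^2$. The set $\mathcal Y$ is determined before $X$ is chosen.

Select $\Lambda w_j$ members of $\mathcal Y$ that remain distinct when coordinate 0 is ignored. Their labels $\lambda(X,Y')$ are uniform and pairwise independent. Let $\nu$ count those that give the label of $b$. Then $\nu$ has mean $\Lambda$ and variance at most $\Lambda$.

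Let $\nu'$ count those that give this label and are blocked. No member of $\mathcal Y$ is heavy, so $E\nu'\le\tau\Lambda$.

The cell is deleted unless $\nu\le\Lambda/2$ or $\nu'\ge\Lambda/2$. By the inequalities of Chebyshev and Markov, these events have total probability at most $4/\Lambda+2\tau\le3\tau$. ∎

The next lemma says that a short list cannot pin down many of the vectors $Y$. It is similar in spirit to the thickness argument of [Raz and McKenzie 1999], except that we allow some slots to fail.

**Lemma 4.4.** *We have $E|S_j|\le K\rho_j^{-5}$.*

*Proof.* Drop the subscripts from $t_j$, $w_j$, $Q_j$, and $\rho_j$. Condition on all of $\Omega_j$ except the vectors $Y^1,\ldots,Y^t$ of $y_j^1,\ldots,y_j^t$. These vectors remain independent and uniform.

A *record* specifies a set $R_j$ of at most $t$ cells, the slots at which deletions occur, and the bits of $x_j^1,\ldots,x_j^t$. Since $|\Gamma_j|\le tw$, there are at most $(ew)^t4^t$ records.

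For a fixed record, the set $\mathcal Y$ at slot $i$ is a function of $Y^{i+1},\ldots,Y^t$. (Take it to be empty unless the slot holds exactly one cell of $R_j$.) Let $\nu$ count the slots with $Y^i\in\mathcal Y$ and $|\mathcal Y|<\Lambda w^2$, and put $\theta=Q/(\Lambda w^2)$. Revealing the vectors in the order $Y^t,\ldots,Y^1$ shows that $E\theta^\nu\le2^t$.

At the slot of a cell in $S_j$, the actual vector $Y^i$ is not heavy, so it belongs to $\mathcal Y$ by Lemma 4.1. Thus $|S_j|\le\nu$ for the record that actually occurs. Summing over the records and using Jensen's inequality, we get
$$\theta^{E|S_j|}\le(8ew)^t\le w^{4t}.$$
Since $\theta\ge w^{4\Lambda\rho^2}$, it follows that $E|S_j|\le t/(\Lambda\rho^2)=K\rho^{-5}$. ∎

**Lemma 4.5.** *We have $E|R_j|\le C_1K\rho_j^{-4}$, for a constant $C_1$ that does not depend on $\Lambda$.*

*Proof.* Define $g_j(\Omega_j,b)=\Pr\{b\in R_j\mid\Omega_j\}$. It does not depend on $\varphi_j$, which is chosen after $R_j$. Let $B_j^*$ equal $B_j$ if $|B_j|\le\eta|\Gamma_j|$, and let it be empty otherwise. Put
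$$f_j=\mathbf 1_{B_j^*}\,g_j,\qquad e_j(\Omega_j,b)=\Pr\{b\in S_j\cup T_j\mid\Omega_j\}.$$
Then $\Pr\{b\in L_j\mid\Omega_j\}\le f_j+e_j$. In the norms below, we average over $\Omega_j$ and sum over $b$. Put $\zeta_j=(K\rho_j^{-5})^{5/6}$.

The part of $e_j$ due to $T_j$ is at most $g_j$ everywhere, and by Lemma 4.3 its average over $\varphi_j$ is at most $4\tau g_j$. Its norm is thus at most $(4\tau)^{5/6}\|g_j\|$. The part due to $S_j$ is at most 1 everywhere, so by Lemma 4.4 its norm is at most $\zeta_j$. Hence
$$\|e_j\|\le(\gamma/16)\|g_j\|+\zeta_j.\tag{4}$$

For $j\ge1$, use Lemma 4.2 to regard $f_{j-1}$ and $e_{j-1}$ as functions of $(V_j,U_{j-1},\psi_{j-1},b)$. Given $U_{j-1}$, the next step is independent of the past. A union bound over $D$ therefore gives
$$g_j\le E_{\psi_{j-1}}A(f_{j-1}+e_{j-1}).\tag{5}$$
Here $A$ acts on the tuple and the cell, with $V_j$ and $\psi_{j-1}$ fixed, and the right side is evaluated at the truncated cell.

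Let $\Phi_j=\|f_j\|+4\|e_j\|$. Truncation is at most three-to-one, so (5) gives $\|g_j\|\le6\Phi_{j-1}$. With (4), this yields
$$\Phi_j\le8\Phi_{j-1}+4\zeta_j.\tag{6}$$

Suppose now that $C$ does not divide $j$, so that $\Gamma_j=\Gamma_{j-1}$. For fixed $V_j$, $\psi_{j-1}$, and $\varphi_j$, both $f_{j-1}$ and $B_j^*$ are sparse. Theorem 3.1, (5), and Jensen's inequality give
$$\|f_j\|\le(1-\gamma)\|f_{j-1}\|+2\|e_{j-1}\|,\qquad\|g_j\|\le2\|f_{j-1}\|+2\|e_{j-1}\|.$$
Combining these with (4), we get
$$\Phi_j\le(1-\gamma/2)\Phi_{j-1}+4\zeta_j.\tag{7}$$

Over $C$ consecutive stages, the multipliers in (6) and (7) have product at most $3^{-5}$, while $\zeta_j$ is multiplied by the larger number $3^{-25/6}$. Also $\|g_0\|=\zeta_0$ and $\Phi_0\le6\zeta_0$. It follows that $\Phi_j$ and $\|g_j\|$ are $O(\zeta_j)$, with constants that depend only on $\gamma$ and $C$. Finally, Hölder's inequality gives
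$$E|R_j|\le|\Gamma_j|^{1/6}\|g_j\|=O\big(K\rho_j^{1/6-25/6}\big)=O(K\rho_j^{-4}).\quad∎$$

*Continuation of the Proof of Theorem 4.2.* By Lemma 4.5,
$$\sum_j\Pr\{|R_j|>\tau t_j\}\le\frac{C_1}{\tau\Lambda}\sum_j\frac1{\rho_j}.$$
We fix $\Lambda$ so that this is at most $1/4$. By Lemma 4.2, the run is then spoiled with probability at most $1/2$.

Furthermore, $\Pr\{L_J\ne\emptyset\}\le E|R_J|\le C_1K^{-1/3}$, which is less than $1/2$ for large $N$. Some run is therefore unspoiled and ends with an empty list. By Lemma 4.1, $\mathcal F$ misses a positive point. ∎

## 5. Other Concept Classes

The lower bound carries over to any class whose members can imitate rectangles on the grid and meet the grid in a bounded number of rectangles. Polygons with fixed orientations are among the classes mentioned in [Vitter and Lin 1992].

**Theorem 5.1.** *Theorem 4.1 and Corollary 4.1 hold, with a different constant $c$, for unions of each of the following:*

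1. *Convex polygons in $\Re^2$ whose sides have orientations from a fixed set of $r\ge2$ rational orientations.*
2. *Halfspaces in $\Re^4$.*

*Proof.* Let $n_0=3^T$ be the side of the grid. In each part we embed the grid so that every rectangle is cut out by one concept, and every concept cuts out a union of $O(1)$ rectangles. The optimum then changes by at most a constant factor.

1. After a linear change of coordinates, two of the orientations are those of the axes. Stretch the grid horizontally until a line with any other allowed orientation can meet the vertical extent of at most one column. The slanted sides of a polygon then split at most $2(r-2)$ columns, each in an interval. The remaining grid points of the polygon are covered by one rectangle whose grid points all lie in the polygon.

2. We use an exponential embedding, as in [Pach and Tardos 2013]. With $q=25$ and $p=q^{n_0}$, map $(a,b)$ to $(p^a,p^{-a},q^b,q^{-b})$. The rectangle $[a_1,a_2]\times[b_1,b_2]$ is cut out by
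$$p^{a-a_2}+p^{a_1-a}+q^{b-b_2}+q^{b_1-b}\le4.$$

An arbitrary halfspace is given by the sign of a sum of five terms, one of them constant. For any two nonzero terms there is a row or a column such that, on each side of it, one fixed term exceeds four times the other in absolute value.

Remove these rows and columns, of which there are at most ten. In each remaining block, a single term determines the sign. On a removed row or column, the sum has the form $\alpha u+\alpha'/u+\alpha''$ with $u>0$ increasing, so the halfspace cuts out at most two intervals. ∎

Exchanging the labels in part 2 gives the same bound for separating two point sets in $\Re^4$ by a convex polyhedron with the fewest facets.

## 6. Conclusions

Unless $\mathcal{NP}$ has randomized algorithms running in time $n^{O((\log\log n)^2)}$, the best hypothesis size that an efficient algorithm can guarantee for unions of $s$ planar rectangles is $\Theta(s\log m)$. Since there are only $O(m^4)$ candidate rectangles, the algorithm of Berger, Rompel, and Shor attains this size in $\mathcal{NC}$. Up to a constant factor, this answers the closing question of Vitter and Lin for the concept class of their main theorem.

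The proof applies unchanged when the rectangles must come from a given family, namely the legal ones. Each point lies in at most $\sum_jt_j=O(K)$ of these, and the instance has size $2^{\Theta(K)}$. Set cover therefore keeps its logarithmic hardness when each element belongs to only logarithmically many sets.

Two questions remain. Our reduction is slightly superpolynomial, because each of $\Theta(\log\log n)$ stages names a tuple of $\Theta(\log\log n)$ half-edges, and we do not know whether $\mathcal P\ne\mathcal{NP}$ suffices for the deterministic threshold. We have also made no attempt to find the best constant $c$.

## References

S. Anonymous entries are listed by their arXiv identifiers.

arXiv:2612.45013. "Ruling Out Constant-Factor Approximations for Hitting Lines and Point Guarding," preprint.

B. Berger, J. Rompel, and P. Shor [1989]. "Efficient $\mathcal{NC}$ Algorithms for Set Cover with Applications to Learning and Geometry," *Proceedings of the 30th Annual Symposium on Foundations of Computer Science*, 54–59.

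A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth [1989]. "Learnability and the Vapnik-Chervonenkis Dimension," *Journal of the ACM*, **36**, 929–965.

H. Brönnimann and M. T. Goodrich [1995]. "Almost Optimal Set Covers in Finite VC-Dimension," *Discrete and Computational Geometry*, **14**, 463–479.

J. Cardinal, J. Dallant, and J. Iacono [2021]. "Approximability of (Simultaneous) Class Cover for Boxes," *Proceedings of the 33rd Canadian Conference on Computational Geometry*.

T. M. Chan and E. Grant [2014]. "Exact Algorithms and APX-Hardness Results for Geometric Packing and Covering Problems," *Computational Geometry*, **47**, 112–124.

V. Chvátal [1979]. "A Greedy Heuristic for the Set-Covering Problem," *Mathematics of Operations Research*, **4**, 233–235.

I. Dinur [2007]. "The PCP Theorem by Gap Amplification," *Journal of the ACM*, **54** (3).

I. Dinur, V. Guruswami, S. Khot, and O. Regev [2005]. "A New Multilayered PCP and the Hardness of Hypergraph Vertex Cover," *SIAM Journal on Computing*, **34**, 1129–1146.

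I. Dinur and D. Steurer [2014]. "Analytical Approach to Parallel Repetition," *Proceedings of the 46th Annual ACM Symposium on Theory of Computing*; arXiv:1305.1979.

U. Feige [1998]. "A Threshold of $\ln n$ for Approximating Set Cover," *Journal of the ACM*, **45**, 634–652.

D. S. Johnson [1974]. "Approximation Algorithms for Combinatorial Problems," *Journal of Computer and System Sciences*, **9**, 256–278.

J. Naor and M. Naor [1993]. "Small-Bias Probability Spaces: Efficient Constructions and Applications," *SIAM Journal on Computing*, **22**, 838–856.

J. Pach and G. Tardos [2013]. "Tight Lower Bounds for the Size of Epsilon-Nets," *Journal of the American Mathematical Society*, **26**, 645–658; arXiv:1012.1240.

E. Petrank [1994]. "The Hardness of Approximation: Gap Location," *Computational Complexity*, **4**, 133–157.

L. Pitt and L. G. Valiant [1988]. "Computational Limitations on Learning from Examples," *Journal of the ACM*, **35**, 965–984.

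R. Raz and P. McKenzie [1999]. "Separation of the Monotone NC Hierarchy," *Combinatorica*, **19**, 403–435.

J. S. Vitter and J.-H. Lin [1992]. "Learning in Parallel," *Information and Computation*, **96**, 179–202.
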